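# The cost of using the propensity score only for selection: sharp bounds for estimators built from least-squares summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double-selection outcome regression uses the propensity score only to choose covariates. It has been proposed as a way to keep the bias uniformly negligible without the variance of inverse probability weighting, and justified when the inverse propensity score is nearly linear. We determine how far this compromise extends. We study all estimators computed from covariate sums, the cross-product matrices of the treated, and an outcome-blind message of $B$ nats, such as a selected set. The outcome model is linear, homoskedastic and $s$-sparse in $p$ sub-Gaussian covariates, with $p\ge\max(n,s^{2+\epsilon})$ and $\psi=s\log p/n\to0$. The propensity score is known, satisfies overlap and depends on a fixed number of covariates. Without a message, the minimax rate is $n^{-1/2}+\min(\psi,\Delta\sqrt\psi)$, where $\Delta$ is the distance of the inverse propensity score from linearity. For a fixed propensity score with $\Delta>0$, the rate is $n^{-1/2}+\min(\psi,B^{-1/2})$. When $s\log p\gg\sqrt n$ and $B/n\to b$, we find the exact smallest variance of uniformly asymptotically unbiased estimators in this class at Gaussian reference laws. Under a nonlinear inverse propensity score it exceeds the variance of augmented inverse probability weighting for every finite $b$.

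## 1. Introduction

Uniformly valid inference on a causal effect is possible with more covariates than observations, provided the nuisance models are sparse enough (Belloni, Chernozhukov and Hansen, 2014; Farrell, 2015; Chernozhukov et al., 2018). The usual tool is augmented inverse probability weighting (AIPW). With AIPW, a simple propensity score compensates for a complex outcome model. However, its variance can be large when some covariates are instruments, that is, predictors of the treatment alone.

Moosavi, Häggström and de Luna (2023) studied an alternative. Covariates are selected from both nuisance models, the outcome is regressed on their union, and the predictions are averaged. The fitted propensity score is discarded. They obtain a uniform $o(n^{-1/2})$ bias under a product rate condition, and their simulations show much less variability than for AIPW. Their theory takes the *inverse* propensity score to be approximately linear, whereas their practical recommendation is to select with a logistic lasso. This leaves open whether a better analysis, a better selection rule or a better use of the regression output would extend the guarantee to logistic propensity scores.

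We answer this for every estimator that combines least-squares summary statistics with a limited amount of outcome-blind information. We work with a sparse homoskedastic linear outcome model, sub-Gaussian data, and a known propensity score that satisfies overlap and depends on finitely many covariates. The number $p$ of covariates and the sparsity $s$ satisfy $p\ge\max(n,s^{2+\epsilon})$. In the range $\sqrt n\ll s\log p\ll n$, where the outcome model needs help from the propensity score, our findings are as follows.

1. If only the propensity score itself is supplied, root-$n$ estimation is possible exactly when its inverse is within $O\{(s\log p)^{-1/2}\}$ of a linear function. The tolerance for nonlinearity in the product rate condition is thus sharp up to logarithms.
2. For a fixed nonlinear inverse propensity score, root-$n$ estimation is possible exactly when the selection step conveys at least of the order of $n$ nats. A selected set must then be allowed to contain of the order of $n/\log p$ covariates, even if the propensity score depends on one.
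3. When that much information is conveyed, we obtain the exact efficiency bound under uniform asymptotic unbiasedness, at Gaussian reference laws. It lies above the AIPW variance and reaches it only as the information per observation diverges.

Section 2 gives the model and reviews related work. Section 3 states the bounds, Section 4 evaluates them in an example, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Outcome regression and double robustness: a review

### 2.1 Model and notation

We observe $n$ independent copies of $(X,T,Y)$, where $T$ is a binary treatment and $Y=TY(1)+(1-T)Y(0)$. The parameter of interest is $\tau_1=E\{Y(1)\}$.

Write $X=(Z,W)$ with $Z\in\mathbb R^d$ and $W\in\mathbb R^p$. The block $Z$ has fixed dimension and may include transformations of the original covariates. It takes values in a fixed compact set $\mathcal Z$ that spans $\mathbb R^d$, and its first coordinate is one. Let $e:\mathcal Z\to[p_{\min},1-p_{\min}]$ be continuous, with $p_{\min}>0$, and put $a=1/e$.

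**Assumption 1** (Treatment). $\mathbb P\{T=1\mid X,Y(0),Y(1)\}=e(Z)$.

**Assumption 2** (Covariates). For all unit vectors $u$, $E(u'X)^2\ge L^{-2}$ and $E\exp\{(u'X/L)^2\}\le2$.

**Assumption 3** (Outcome). $Y(1)=\eta'X+\varepsilon$, where $\|\eta\|\le L$ and at most $s$ coefficients of $W$ are nonzero. Moreover $E(\varepsilon\mid X)=0$, $E(\varepsilon^2\mid X)=\sigma^2$ and $E\{\exp(\varepsilon^2/L^2)\mid X\}\le2$.

Let $\mathcal P_n$ be the set of laws satisfying these assumptions for the given $e$. The law of $X$, $\eta$ and $\sigma$ are unknown. The constant $L$ is taken large enough, depending on $\mathcal Z$ and $p_{\min}$. Throughout, for a fixed $\epsilon>0$,

$$s\ge1,\qquad p\ge\max(n,s^{2+\epsilon}),\qquad \psi:=\frac{s\log p}{n}\to0. \tag{2.1}$$

Since $e$ is known, inverse probability weighting is unbiased and root-$n$ consistent over $\mathcal P_n$.

### 2.2 Outcome regression as weighting

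For a set $S$ of covariates, let $\hat\tau_{OR}(S)$ be the average over all units of the predictions from the least-squares regression of $Y$ on $X_S$ among the treated. The double-selection estimator is $\hat\tau_{OR}(X_Y\cup X_T)$, where $X_Y$ and $X_T$ are selected from the outcome and treatment models.

Least squares implicitly weights the treated by a linear approximation of $a$. For the regression on $Z$, the population weight is

$$\ell(z)=\gamma'z,\qquad \gamma=E(TZZ')^{-1}E(Z).$$

Outcome regression is therefore doubly robust when $a$ is linear (Robins et al., 2007; Kline, 2011; Chattopadhyay and Zubizarreta, 2023). Bruns-Smith et al. (2023) show that augmented linear balancing estimators are themselves regression estimators. Han and Ding (2026) give a recent account of the resulting product bound on the bias of sieve imputation.

Corollary 1 of Moosavi, Häggström and de Luna (2023) is a high-dimensional result of this kind. Its conditions require the squared error in the linear approximation of $a$, times the outcome sparsity and a power of $\log p$, to vanish. We measure that error by

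$$\Delta=\min_{\gamma\in\mathbb R^d}\ \max_{z\in\mathcal Z}|a(z)-\gamma'z|.$$

A logistic model has $\Delta>0$ as soon as $\mathcal Z$ contains three collinear points with distinct propensity scores, because $a$ is strictly convex along that line.

For $P\in\mathcal P_n$, put $\pi=\mathbb P(T=1)$, $r=a-\ell$ and $\rho^2=E\{Tr(Z)^2\}$. Since $E\{TZr(Z)\}=0$, the variances

$$V_{OR}=\operatorname{Var}(\eta'X)+\sigma^2E\{T\ell(Z)^2\},\qquad V_{AIPW}=\operatorname{Var}(\eta'X)+\sigma^2E\{a(Z)\}$$

satisfy $V_{AIPW}=V_{OR}+\sigma^2\rho^2$. The second is the bound of Hahn (1998). The first is the asymptotic variance of outcome regression on $Z$ when $W$ is irrelevant.

### 2.3 Existing lower bounds

Robins and Ritov (1997) showed that estimators that ignore a known propensity score can fail when the outcome regression is unrestricted. Here the outcome regression is exactly linear and consistently estimable.

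Cai and Guo (2017) established the $s\log p/n$ barrier for inference in sparse regression, and Gu (2026) gives lower bounds involving products of approximation errors in the partially linear model. In both, the treatment mechanism is unknown. Such bounds for unrestricted estimators cannot extend to $\mathcal P_n$, where the root-$n$ rate is attainable. Janková and van de Geer (2018) study Cramér–Rao bounds in sparse models; the bound found below is larger than even the nonparametric one.

Our proofs borrow from distributed estimation. Zhang and Berger (1988) studied estimation of a Gaussian correlation at a fixed communication rate, where the rate-distortion factor of our Theorem 3 also arises. Hadar and Shayevitz (2019) estimate the correlation by sending the index of a maximum, and Hadar et al. (2019) prove that $B^{-1/2}$ is the optimal rate. We also use the second-moment method for sparse mixtures (Ingster and Suslina, 2003) and the residual balancing of Athey, Imbens and Wager (2018). The new step is the reduction of post-selection regression to this communication problem, with no loss in the constant.

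## 3. Cost of using the propensity score only for selection

Fix $K\ge2$ and a partition of the sample into folds $I_1,\dots,I_K$ of sizes $n/K+O(1)$. The *least-squares summary* is

$$\mathcal G=\Big\{\sum_{i\in I_j}X_i,\ \ \sum_{i\in I_j}T_i\,(X_i',Y_i)'(X_i',Y_i)\Big\}_{j=1}^K .$$

Let $\omega$ be a random seed independent of the data. A *message of $B$ nats* is any function $M$ of $\{(X_i,T_i)\}_{i\le n}$ and $\omega$ with values in a fixed set of at most $\exp(B)$ elements. Let $\mathcal E(B)$ be the class of all estimators that are functions of $(\mathcal G,M,\omega)$ for some such $M$. Both the message and the estimator may depend on the true $e$.

The class $\mathcal E(0)$ contains imputation by least squares, ridge, lasso and post-lasso, with penalties that are fixed or cross-validated over the folds. It also contains debiased versions of these whose weights are linear in $X$ with coefficients computed from $\mathcal G$. A message covers any rule for choosing $X_T$ from the individual covariates and treatments, including the logistic lasso. Define

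$$\mathcal R_n(B)=\inf_{\hat\tau\in\mathcal E(B)}\ \sup_{P\in\mathcal P_n}\{E_P(\hat\tau-\tau_1)^2\}^{1/2}.$$

**Theorem 1.** Suppose (2.1) holds, and allow $e$ to depend on $n$. Then

$$\mathcal R_n(0)\asymp n^{-1/2}+\min\big(\psi,\ \Delta\sqrt\psi\big),$$

with constants that do not depend on $e$.

Estimators in $\mathcal E(0)$ know which covariates determine the treatment, so this case represents perfect treatment-side selection. If $\sqrt n\,\psi\to\infty$, the root-$n$ rate is attainable if and only if $\Delta^2s\log p=O(1)$. The next result shows how much a data-driven selection can add.

**Theorem 2.** Suppose (2.1) holds and $e$ is fixed with $\Delta>0$. Then, uniformly in $B\ge0$,

$$\mathcal R_n(B)\asymp n^{-1/2}+\min\big(\psi,\ B^{-1/2}\big).$$

Messages of fewer than $\psi^{-2}$ nats thus leave the rate unchanged. Neither lower bound is caused by rare events: the proofs exhibit an error of the stated order with probability at least $1/4$.

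**Corollary 1.** Under the conditions of Theorem 2, suppose $\sqrt n\,\psi\to\infty$. Let $X_T$ be any function of $\{(X_i,T_i)\}_{i\le n}$ with at most $k$ elements, where $1\le k=o(n/\log p)$. Let $X_Y$ be any function of $(\mathcal G,X_T)$. Then the maximal root mean squared error of $\hat\tau_{OR}(X_Y\cup X_T)$ over $\mathcal P_n$ is at least a constant times

$$\min\{\psi,\ (k\log p)^{-1/2}\}\gg n^{-1/2}.$$

If its variance is $O(1/n)$ uniformly over $\mathcal P_n$, the same lower bound holds for its maximal absolute bias.

These are worst-case statements. One might still hope for a uniformly unbiased estimator with small variance at well-behaved laws. Call $P_0$ a *Gaussian reference law* if $(Z,T)$, $W\sim N(0,I_p)$ and $\xi\sim N(0,1)$ are independent and

$$Y(1)=\alpha'Z+\sigma\xi .$$

Here $\alpha$, $\sigma>0$ and the law of $Z$ are fixed, and Assumptions 1–3 hold with $L/2$ in place of $L$. For $b\in(0,\infty]$, define

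$$V_b=V_{OR}+\frac{V_{AIPW}-V_{OR}}{1-\exp(-2b/\pi)}. \tag{3.1}$$

Set $V_0=\infty$ when $\sigma\rho>0$.

**Theorem 3.** Suppose (2.1) holds, $e$ is fixed and $B/n\to b\in[0,\infty]$.

(i) Let $\sqrt n\,\psi\to\infty$, and let $\hat\tau\in\mathcal E(B)$ satisfy $\sup_{P\in\mathcal P_n}|E_P\hat\tau-\tau_1|=o(n^{-1/2})$. Then, at every Gaussian reference law with $\rho>0$,

$$\liminf_{n\to\infty}\ n\operatorname{Var}_{P_0}(\hat\tau)\ge V_b(P_0).$$

(ii) If $b>0$, there is $\hat\tau\in\mathcal E(B)$ that is exactly unbiased over $\mathcal P_n$ for all large $n$ and satisfies

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}\{n\operatorname{Var}_P(\hat\tau)-V_b(P)\}\le0 .$$

The bound can be rewritten as

$$V_b=V_{AIPW}+\frac{V_{AIPW}-V_{OR}}{\exp(2b/\pi)-1}.$$

Under uniform unbiasedness, the apparent saving $V_{AIPW}-V_{OR}$ is therefore replaced by a loss proportional to it. Some condition on $s$ is needed in (i). If $\sqrt n\,\psi\to0$, the first estimator in Appendix A.2 has bias $o(n^{-1/2})$ and variance $O(1/n)$ with $B=0$.

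Two facts drive Theorems 2 and 3. First, many weak proxies of $r(Z)$, each with a weak linear effect, are indistinguishable from an outcome term $\theta r(Z)$ with $\theta$ up to the order of $\psi$. An estimator must guard against that term even though the outcome model is exactly linear. Second, $\mathcal G$ is unchanged when the treated rows of a fold are rotated. The vector of values $r(Z_i)$ then has an unknown direction relative to the outcomes, and the message has to describe it.

## 4. Numerical illustration

### 4.1 Design

Let $Z=(1,Z_1)$ with $Z_1$ uniform on $\{-1,0,1\}$, and let $e(Z)=\operatorname{expit}(Z_1\log19)$. The propensity scores are $1/20$, $1/2$ and $19/20$. Take the reference law with $\alpha=0$ and $\sigma=1$, so that $Z_1$ is an instrument. Then $\pi=1/2$, $E(TZ_1)=3/10$ and $E(TZ_1^2)=1/3$, which give

$$V_{OR}=100/23\approx4.35,\qquad V_{AIPW}=146/19\approx7.68 .$$

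An estimator that discards the instrument has asymptotic variance $2$.

### 4.2 Results

*Table 1. The bound (3.1) for the design of Section 4.1, computed from the formula.*

| $b$ | 0.01 | 0.05 | 0.1 | 0.25 | 0.5 | 1 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $V_b$ | 89.4 | 22.8 | 14.5 | 9.63 | 8.21 | 7.75 | 7.68 |

Outcome regression on $Z$ lies between the instrument-free estimator and AIPW, as in the simulations of Moosavi, Häggström and de Luna (2023). In the regime of Theorem 3(i), no uniformly asymptotically unbiased member of $\mathcal E(B)$ does so. For scale, naming ten out of $10^5$ covariates takes about 100 nats, which is $b=0.05$ at $n=2000$. The asymptotic bound at that value is about three times the AIPW variance.

## 5. Discussion

Within our model, once $s\log p\gg\sqrt n$, near-linearity of the inverse propensity score is necessary for estimators built from least-squares summaries and the true treatment model. For a fixed nonlinear inverse, selecting $o(n/\log p)$ covariates does not restore the root-$n$ rate. The remedy is to let the values of the propensity score meet the individual outcomes. This can be done by weighting, by adding $1/e(Z)$ as a regressor (Bang and Robins, 2005), or by a growing dictionary that approximates it.

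The lower bounds in Theorems 2 and 3 hold, with the same proofs, if the estimator also receives all pairs $(Z_i,T_i)$ and the full records of the controls. Taking $Y(0)=0$, they therefore apply to estimators of the average causal effect that use the cross-product matrices of both arms.

The results have limits. The estimators that attain the bounds use exhaustive searches and, in general, the known $e$; they establish sharpness and are not practical proposals. Selection of $X_Y$ with penalty loadings computed from individual residuals falls outside our class. Condition (2.1) together with $s\log p\gg\sqrt n$ excludes $p=n$, so there is no conflict with the simulations cited above. Finally, we have not determined the rate when $\Delta\to0$ and $B\to\infty$ together.

## Appendix

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. All laws used for lower bounds have $Y(0)=0$. Total variation distance is denoted by TV.

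### A.1 Auxiliary results

Let $N_j$ be the number of treated units in fold $j$, and $N=\sum_jN_j$. For a variable $A$, let $\mathbf A$ be the array of its values over the treated, stacked by fold. Given the treatments, let $O$ be block diagonal with independent Haar orthogonal blocks of sizes $N_j$, independent of everything else. Write $\tilde A=O\mathbf A$, and abbreviate $g(Z)$ to $g$ in this notation.

Because $Z$ contains the intercept, $\mathcal G$ is a function of $\tilde Z,\tilde W,\tilde Y$, the treatments, and the sums of $X_i$ over the controls in each fold. Let $\mathcal F_0$ be generated by $\{(Z_i,T_i)\}_{i\le n}$ and $\tilde Z$.

**Lemma 1.** Suppose $E(ZZ')\succeq L^{-2}I$, and let $g$ be bounded with

$$E\{g(Z)Z\mid T=1\}=0,\qquad E\{g(Z)^2\mid T=1\}=1. \tag{A.1}$$

There is a vector $G$, built from $\{(Z_i,T_i)\}$, $O$ and independent randomness, such that $G\mid\mathcal F_0\sim N(0,I_N)$ and $E\|\tilde g-G\|^2\le C$.

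*Proof.* The folds are conditionally independent, so consider one fold and drop its index. Let $\Pi$ project on the column space of $\tilde Z$, and let $m\ge N-d$ be the rank of $I-\Pi$.

Given $\mathcal F_0$, the law of $O$ is invariant under left multiplication by orthogonal maps that fix the columns of $\tilde Z$. Hence $(I-\Pi)\tilde g=RU$, where $R$ is $\mathcal F_0$-measurable and $U$ is uniform on the unit sphere in the range of $I-\Pi$. (Draw $U$ independently if $R=0$, and put $U=0$ if $m=0$.)

Take independent $\chi^2\sim\chi^2_m$ and $G^0\sim N(0,I_N)$, and set $G=\chi U+\Pi G^0$. This vector has the required law. With $A=\|\Pi\tilde g\|$,

$$\|\tilde g-G\|\le2A+\big|\|\mathbf g\|-\sqrt N\big|+\sqrt d+|\chi-\sqrt m|+\|\Pi G^0\| .$$

All terms other than $A$ have bounded second moments, using $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ for the second and fourth.

To bound $A$, condition on the treatments. By Chebyshev's inequality, $\mathbf Z'\mathbf Z\succeq cNI$ outside an event of probability $C/N$. On the exceptional event, $A^2\le CN$. Elsewhere $A^2\le\|\mathbf Z'\mathbf g\|^2/(cN)$, and $E\|\mathbf Z'\mathbf g\|^2\le CN$ by (A.1). Thus $EA^2\le C$. ∎

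The next two inequalities are classical.

**Lemma 2.** Let $G\sim N(0,I_N)$, let $M$ take at most $\exp(B)$ values, and let $\xi\sim N(0,I_N)$ be independent of $(G,M)$. Then, for $0\le\theta<1$,

(a) $I\big(M;\ \theta G+\sqrt{1-\theta^2}\,\xi\big)\le\theta^2B$;

(b) $E\|E(G\mid M)\|^2\le N\{1-\exp(-2B/N)\}$.

*Proof.* Write $\mathsf h$ for differential entropy, so that $\mathsf h(G\mid M)\ge\mathsf h(G)-B$. The entropy power inequality in the form of Lieb (1978) states that

$$\mathsf h\big(\theta A+\sqrt{1-\theta^2}A^*\big)\ge\theta^2\mathsf h(A)+(1-\theta^2)\mathsf h(A^*)$$

for independent vectors with finite entropies and second moments. Applying it given $M$ proves (a).

For (b), let $D=E\|G-E(G\mid M)\|^2/N$. The Gaussian law maximises entropy for a given second moment, so $\mathsf h(G\mid M)\le\mathsf h(G)+(N/2)\log D$. Hence $D\ge\exp(-2B/N)$, and the left side of (b) equals $N(1-D)$. ∎

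We now define a prior on sparse unit vectors. Take $s$ disjoint blocks of $q=\lfloor p/s\rfloor$ coordinates of $W$. Let $v$ equal $s^{-1/2}$ at one uniformly chosen coordinate in each block, and zero elsewhere. For an independent copy $v^*$, the variable $s\,v'v^*$ is binomial$(s,1/q)$.

Put $c_1=\epsilon/(2+\epsilon)$. For $0\le x\le c_1$, condition (2.1) gives $p^x\le(1+p/s^2)^{x/c_1}\le1+xp/(c_1s^2)$. Since $q\ge p/(2s)$,

$$E\exp(xn\psi\,v'v^*)=\{1+(p^x-1)/q\}^s\le\exp(2x/c_1). \tag{A.2}$$

**Lemma 3.** Let $g$ be bounded, $\sigma$ bounded away from zero, and $0\le\theta\le c\psi$ with $c$ small. Under $Q$, let $(Z,T)$ have propensity score $e$, let $(Z,T)$, $W\sim N(0,I_p)$ and $\xi\sim N(0,1)$ be independent, and let

$$Y(1)=\alpha'Z+\theta g(Z)+\sigma\xi .$$

Define $\delta\in[0,1]$ by $\sigma\delta^2/(1+\delta^2)=\theta$. Obtain $P_v$ from $Q$ by replacing $W$ with $W+\delta\{g(Z)+\xi\}v$.

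(a) The law $P_v$ satisfies Assumption 1, has $\tau_1(P_v)=\tau_1(Q)$, and under it

$$Y(1)\mid X\sim N\Big(\alpha'Z+\frac{\sigma\delta}{1+\delta^2}v'W,\ \frac{\sigma^2}{1+\delta^2}\Big).$$

(b) Let $\bar P=E_vP_v^n$ and $\Lambda=d\bar P/dQ^n$ on the complete data $\{(X_i,T_i,Y_i(1))\}$. Then $E(\Lambda-1)^2\le C\theta/\psi$ under $Q^n$. The same bound holds under any i.i.d. law for which $W$ is standard normal and independent of the other variables, and $\xi=\{Y(1)-\alpha'Z-\theta g(Z)\}/\sigma$ is, given $(Z,T)$, normal with variance one and mean in $[-1,1]$.

*Proof.* The law of $(Z,T,Y(1))$ is unchanged, and $T$ remains independent of $(W,Y(1))$ given $Z$. Under $P_v$, the variable $v'W-\delta g(Z)$ is $\delta\xi$ plus independent standard normal noise. Therefore

$$\xi\mid X\sim N\Big(\frac{\delta\{v'W-\delta g(Z)\}}{1+\delta^2},\ \frac1{1+\delta^2}\Big).$$

The choice of $\delta$ cancels the term in $g(Z)$, which proves (a).

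For (b), put $\mu_i=\delta\{g(Z_i)+\xi_i\}$. Then $\Lambda=E_v\prod_i\exp(\mu_iv'W_i-\mu_i^2/2)$. Integrating over $W$ gives $E\Lambda=1$ and

$$E\Lambda^2=E_{v,v^*}\{E\exp(\mu_1^2\,v'v^*)\}^n\le E_{v,v^*}\exp(Cn\delta^2v'v^*).$$

The inequality follows from Jensen's inequality, because $E\exp[c\{g(Z)+\xi\}^2]\le2$ for some $c>0$ and $\delta\to0$. Now use $\delta^2\le2\theta/\sigma$ and (A.2). ∎

Each alternative below changes $u'X$, for unit $u$, by a variable of sub-Gaussian norm $O(\delta)$. It starts from a law satisfying the assumptions with $L/2$, possibly reweighted by a density $1+O(n^{-1/2})$. The changes in $\eta$ and $\sigma$ tend to zero. By the triangle inequality, all these alternatives belong to $\mathcal P_n$ when $\delta$ is small and $n$ is large.

For the upper bounds, let $\hat\eta_j$ minimise the residual sum of squares of the treated outside fold $j$, over the coefficients allowed by Assumption 3. It is a function of $\mathcal G$. Put $u_j=\hat\eta_j-\eta$ and

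$$\operatorname{Rem}(w)=\frac1n\sum_j\sum_{i\in I_j}\{1-T_iw(Z_i)\}X_i'u_j .$$

**Lemma 4.** Uniformly over $\mathcal P_n$, we have $E\|u_j\|^4\le C\psi^2$ and $E\operatorname{Rem}(a)=0$. For bounded $w$,

$$E\operatorname{Rem}(w)^2\le C\psi\,(\|a-w\|_\infty^2+n^{-1}).$$

*Proof.* Let sums run over $i\notin I_j$. Apply Bernstein's inequality on a net of each $(2s+d)$-dimensional coordinate sphere and take a union bound (Vershynin, 2018, Chapters 2 and 4). Since $s\log p=o(n)$, with probability at least $1-\exp(-cn)$ we have $n^{-1}\sum T_i(X_i'u)^2\ge c\|u\|^2$ for all $(2s+d)$-sparse $u$.

On this event, comparing the residual sums of squares at $\hat\eta_j$ and $\eta$ gives

$$c\|u_j\|\le2\sqrt{2s+d}\ \Big\|n^{-1}\sum T_iX_i\varepsilon_i\Big\|_\infty .$$

By Bernstein's inequality, the last norm is $O(\sqrt{\log p/n})$ in $L^4$. Off the event, $\|u_j\|\le2L$. This proves the first claim.

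Given the other folds, the summands of $\operatorname{Rem}(w)$ in fold $j$ are i.i.d. Their mean is $E[e(Z)\{a(Z)-w(Z)\}X']u_j$ and their variance is at most $C\|u_j\|^2$. The other claims follow. ∎

**Lemma 5.** Let $c_1^\circ,\dots,c_J^\circ$ be independent and uniform on the unit sphere of $\mathbb R^m$, $m\ge3$. Let $\zeta$ be the largest absolute value of their first coordinates, and $\bar\zeta=E\zeta$. Then

(a) $\operatorname{Var}\zeta\le1/(m-1)$;

(b) $\bar\zeta^2\ge c\min\{1,\log(2J)/m\}$;

(c) if $m\to\infty$ and $(\log J)/m\to\beta\in(0,\infty]$, then $\bar\zeta^2\to1-\exp(-2\beta)$.

*Proof.* The Poincaré constant of the sphere, and hence of a product of spheres, is $1/(m-1)$. Since $\zeta$ is 1-Lipschitz, (a) follows.

For (b), represent the points as normalised Gaussian vectors, and let $\Xi$ be the largest absolute first coordinate of these vectors. Jensen's inequality, applied to the remaining coordinates of the maximising vector, gives $\bar\zeta\ge E\{\Xi/(\Xi^2+m)^{1/2}\}$. The median of $\Xi$ is at least $c\sqrt{\log(2J)}$.

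For (c), a first coordinate has density proportional to $(1-x^2)^{(m-3)/2}$, with normalising factor of order $\sqrt m$. Its absolute value therefore exceeds $x\in(0,1)$ with probability $\exp\{(m/2)\log(1-x^2)+o(m)\}$. By independence, $\zeta^2\to1-\exp(-2\beta)$ in probability, and $0\le\zeta\le1$. ∎

We also use Le Cam's two-point argument. Suppose two laws, or mixtures of laws, have constant values of $\tau_1$ that differ by $x$, and the corresponding distributions of $\hat\tau$ have TV at most $1/2$. Then, under one of the laws involved, the error is at least $x/2$ with probability at least $1/4$.

### A.2 Proof of Theorem 1

*Upper bound.* For $\mathbf w\in\mathbb R^N$, define the imbalance $\iota(\mathbf w)=n^{-1}(\sum_iX_i-\mathbf X'\mathbf w)$. Among the minimisers of $\|\iota(\mathbf w)\|_\infty$ subject to $\|\mathbf w\|\le\sqrt n/p_{\min}$, take the one of smallest norm. It lies in the column space of $\mathbf X$, with coefficients that can be computed from $\mathcal G$. Hence

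$$\hat\tau=n^{-1}\sum_iX_i'\hat\eta_1+n^{-1}\mathbf w'(\mathbf Y-\mathbf X\hat\eta_1)$$

belongs to $\mathcal E(0)$. Its error is

$$\Big(n^{-1}\sum_i\eta'X_i-\tau_1\Big)+n^{-1}\mathbf w'\boldsymbol\varepsilon+\iota(\mathbf w)'u_1 .$$

The first two terms have mean zero and variance $O(1/n)$. The weights $\mathbf a$ are feasible, and $\|\iota(\mathbf a)\|_\infty$ is $O(\sqrt{\log p/n})$ in $L^4$ by Bernstein's inequality. Since $\|u_1\|_1\le\sqrt{2s+d}\,\|u_1\|$, Lemma 4 shows that the last term is $O(\psi)$ in $L^2$.

Next let $w$ be a linear function with $\|a-w\|_\infty=\Delta\le1/p_{\min}$. The estimator

$$\frac1n\sum_j\sum_{i\in I_j}\{X_i'\hat\eta_j+T_iw(Z_i)(Y_i-X_i'\hat\eta_j)\}$$

also belongs to $\mathcal E(0)$. Its error is a centred i.i.d. average plus $\operatorname{Rem}(w)$, and so is $O(n^{-1/2}+\Delta\sqrt\psi)$ in $L^2$. The better of the two estimators gives the upper bound.

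*A least favourable law of $Z$.* Fix a law $F_*$ on $\mathcal Z$ with nonsingular second moment matrix. Comparing $Y(1)=\xi$ with $Y(1)=n^{-1/2}+\xi$, for independent standard normal $\xi$, gives the lower bound $cn^{-1/2}$. So assume $\Delta>0$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $\mathcal Z$ with $|\nu|(\mathcal Z)=1$, $\int z\,d\nu=0$ and $\int a\,d\nu=\Delta$. Let $F_1=(|\nu|+F_*)/2$. Then $g_*=d\nu/dF_1$ is bounded by two, and its $L^2(F_1)$ norm lies in $[1,\sqrt2]$. Put $g=g_*/\|g_*\|_{L^2(F_1)}$.

Give $Z$ the law $dF=\pi a\,dF_1$, where $\pi=1/\int a\,dF_1$. Then $Z\mid T=1$ has law $F_1$, (A.1) holds, and

$$p_{\min}\Delta/2\le\bar g:=E\,g(Z)\le\Delta .$$

Let $P_\circ$ be the law under which $(Z,T)$, $W\sim N(0,I_p)$ and $Y(1)\sim N(0,1)$ are independent. Since $F\ge p_{\min}F_*/2$, it satisfies the assumptions with $L/2$, whatever $e$ is. It has $\tau_1=0$.

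*Lower bound.* For a small $c_0$, put $\beta=c_0\sqrt\psi$ and $\delta=c_0\min(1,\sqrt\psi/\Delta)$. Take $W^0\sim N(0,I_p)$ and $\xi\sim N(0,1)$, independent of each other and of $(Z,T)$. Define $P_v$ by

$$V=\delta g(Z)+\sqrt{1-\delta^2}\,v'W^0,\qquad W=(I-vv')W^0+Vv,\qquad Y(1)=\beta V+\sqrt{1-\beta^2}\,\xi .$$

Then $P_v\in\mathcal P_n$ and $\tau_1(P_v)=\beta\delta\bar g\ge c\min(\psi,\Delta\sqrt\psi)$.

Let $\bar g_0=E\{g(Z)\mid T=0\}=\bar g/(1-\pi)$. Define an auxiliary law $P_v^*$ in the same way, but with $V=(1-T)\delta\bar g_0+v'W^0$. Under both laws, $\mathcal G$ is produced by the same Markov kernel from $\mathcal F_0$, $\tilde V$ and the fold sums of $V$ over the controls.

Under $P_v$, condition on $\{(Z_i,T_i)\}$, $O$ and the vector $G$ of Lemma 1. Then $\tilde V\sim N\{\delta\tilde g,(1-\delta^2)I\}$. Independently, the sum over the $n_0$ controls of a fold is $N\{\delta\sum g(Z_i),(1-\delta^2)n_0\}$. Replace these laws by $N\{\delta G,(1-\delta^2)I\}$ and $N(\delta n_0\bar g_0,n_0)$. The expected TV cost is at most $C\delta$, by Lemma 1 and because $\sum g(Z_i)$ has conditional mean $n_0\bar g_0$ and variance at most $Cn_0$ given the treatments.

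After $G$ is integrated out, $\tilde V$ is standard normal given $\mathcal F_0$, exactly as under $P_v^*$. The laws of $\mathcal G$ under $P_v$ and $P_v^*$ are thus within TV distance $C\delta$.

It remains to compare $E_v(P_v^*)^n$ with $P_\circ^n$ on the observed data. Let $t=v'v^*$. For one unit, the $P_\circ$-expectation of the product of the two likelihood ratios is $(1-\beta^2t)^{-1}$ if the unit is treated, by Mehler's formula. It is $\exp(\delta^2\bar g_0^2t)$ otherwise. Both are at most $\exp(Cc_0^2\psi t)$, so by (A.2) the chi-squared divergence is at most $Cc_0^2$.

The total TV distance is at most $Cc_0\le1/2$, and Le Cam's argument completes the proof. ∎

### A.3 Proof of Theorem 2

*Lower bound.* Keep $F$ and $g$ from A.2; now $\bar g>0$ is fixed. Let $\theta=c_0\min(\psi,B^{-1/2})$, and let $Q_\theta$ be the law in Lemma 3 with $\alpha=0$ and $\sigma=\sqrt{1-\theta^2}$. Thus $Q_0=P_\circ$. Lemma 3 provides a mixture $\bar P$ of members of $\mathcal P_n$, all with $\tau_1=\theta\bar g$, such that $\mathrm{TV}(\bar P,Q_\theta^n)\le C\sqrt{c_0}$.

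Let $\mathcal F$ be generated by $\mathcal F_0$, $\omega$, $\tilde W$ and the values of $W$ for the controls. Every estimator in $\mathcal E(B)$ is a function of $(\mathcal F,M,\tilde Y)$.

Under $Q_\theta^n$ and given the treatments, $\tilde W$ is independent of $O$ and the $Z_i$, by rotation invariance. So $G\mid\mathcal F\sim N(0,I_N)$. Since $M$ does not use the outcomes, the law of $(\mathcal F,M,\tilde g,G)$ does not depend on $\theta$. Given these variables, $\tilde\xi$ is standard normal and

$$\tilde Y=\theta\tilde g+\sqrt{1-\theta^2}\,\tilde\xi .$$

By Lemma 1, replacing $\tilde Y$ with $Y^*=\theta G+\sqrt{1-\theta^2}\,\tilde\xi$ costs at most $C\theta$ in TV. Given $\mathcal F$, the vector $Y^*$ is standard normal. Hence the Kullback–Leibler divergence of the law of $(\mathcal F,M,Y^*)$ from that of $(\mathcal F,M,\tilde Y)$ under $Q_0^n$ equals $I(M;Y^*\mid\mathcal F)$. By Lemma 2(a), this is at most $\theta^2B\le c_0^2$.

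Pinsker's inequality now bounds the TV distance between the laws of $\hat\tau$ under $\bar P$ and $P_\circ^n$ by $C\sqrt{c_0}\le1/2$. Le Cam's argument gives the lower bound $c\theta$. The term $n^{-1/2}$ is obtained as in A.2.

*An unbiased estimator.* Let $\hat\gamma$ be $(\sum T_iZ_iZ_i')^+\sum Z_i$, projected on a fixed ball that contains $\gamma$ for every $P\in\mathcal P_n$. Put $\hat r(z)=a(z)-\hat\gamma'z$, so that $|\hat r|\le C_1$ for a constant $C_1$.

In fold $j$, take a compact singular value decomposition $\mathbf X_j=U_j\Sigma_j\Gamma_j'$, with $\Sigma_j$ and $\Gamma_j$ chosen as measurable functions of $\mathbf X_j'\mathbf X_j$. With $\hat{\boldsymbol\varepsilon}_j=\mathbf Y_j-\mathbf X_j\hat\eta_j$, set

$$A_j=U_j'\hat{\mathbf r}_j,\qquad H_j=U_j'\hat{\boldsymbol\varepsilon}_j=\Sigma_j^{-1}\Gamma_j'\mathbf X_j'\hat{\boldsymbol\varepsilon}_j .$$

The vector $A_j$ does not involve the outcomes, and $H_j$ is a function of $\mathcal G$. Pad both with zeros to dimension $m_j=1+\max\{N_j,\lceil p_{\min}n/(2K)\rceil\}$.

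For an integer $J_0\ge1$, let $R_j$ be the smallest positive multiple of $C_1\sqrt n/J_0$ that is at least $\|\hat{\mathbf r}_j\|$. Increase the last coordinate of $A_j$ until $\|A_j\|=R_j$. This leaves $A_j'H_j$ unchanged.

Let $J=\lfloor\exp(B/K)/(2J_0)\rfloor$. For each fold and each dimension, the seed supplies $J$ independent uniform points on the unit sphere. Among those of dimension $m_j$ and their negatives, let $c_j^*$ be the closest to $A_j$. The message lists $R_j$ and the signed index of $c_j^*$ for all $j$, so it takes at most $(2JJ_0)^K\le\exp(B)$ values. With $\bar\zeta_j$ as in Lemma 5 for dimension $m_j$, define

$$\hat\tau=\frac1n\sum_j\Big\{\sum_{i\in I_j}X_i'\hat\eta_j+\hat\gamma'\mathbf Z_j'\hat{\boldsymbol\varepsilon}_j+\frac{R_j}{\bar\zeta_j}\,c_j^{*\prime}H_j\Big\}\in\mathcal E(B). \tag{A.3}$$

Given the data, $c_j^*=\zeta_jA_j/R_j+(1-\zeta_j^2)^{1/2}c_j^\perp$, where $c_j^\perp$ is uniform on the unit sphere orthogonal to $A_j$ and independent of $\zeta_j$. The last term in braces therefore has conditional mean $A_j'H_j$. Since $U_jU_j'\mathbf X_j=\mathbf X_j$,

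$$E(\hat\tau\mid\text{data})=\frac1n\sum_i\eta'X_i+\frac1n\sum_j\mathbf a_j'U_jU_j'\boldsymbol\varepsilon_j+\operatorname{Rem}(a).$$

By Lemma 4, $\hat\tau$ is exactly unbiased. The first two terms are uncorrelated, and $E\{Ta(Z)^2\}=E\,a(Z)$. Hence, uniformly over $\mathcal P_n$,

$$n\operatorname{Var}\{E(\hat\tau\mid\text{data})\}\le V_{AIPW}+o(1). \tag{A.4}$$

The same representation of $c_j^*$ and Lemma 5(a) give

$$\operatorname{Var}(\hat\tau\mid\text{data})\le\frac1{n^2}\sum_j\frac{(A_j'H_j)^2+(1-\bar\zeta_j^2)R_j^2\|H_j\|^2}{(m_j-1)\bar\zeta_j^2}. \tag{A.5}$$

*Upper bound.* Take $J_0=1$ and suppose $B\ge K\log4$. Then $\log(2J)\ge B/(2K)$, so by Lemma 5(b) each denominator in (A.5) is at least $c\min(B,n)$. Each numerator is at most $2R_j^2\|\hat{\boldsymbol\varepsilon}_j\|^2$, whose expectation is $O(n^2)$. Thus $\mathcal R_n(B)\le C(n^{-1/2}+B^{-1/2})$.

For every $B$, Theorem 1 also gives $\mathcal R_n(B)\le C(n^{-1/2}+\psi)$. This covers $B<K\log4$ and completes the proof. ∎

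### A.4 Proof of Corollary 1

There are at most $(p+d+1)^k$ possible sets $X_T$. The estimator is a function of $(\mathcal G,X_T)$, with a Moore–Penrose inverse used if needed, so it belongs to $\mathcal E(2k\log p)$. Theorem 2 gives the first claim. That lower bound is of larger order than $n^{-1/2}$, so the second claim follows from the bias–variance decomposition. ∎

### A.5 Proof of Theorem 3

Write $\kappa=1-\exp(-2b/\pi)$.

*Part (i).* Let $E_0$ denote expectation under $P_0^n$, and put $D_n=\sqrt n(\hat\tau-E_0\hat\tau)$. It suffices to consider a subsequence along which $E_0D_n^2\to\mathsf v<\infty$. The function $g=\sqrt\pi\,r/\rho$ satisfies (A.1) under $P_0$.

Fix $\lambda,h>0$. Put $f=\ell+\lambda r$ and $\phi(z)=\alpha'z-E_0(\alpha'Z)$. Obtain $Q$ from $P_0$ by multiplying the law of $Z$ by $1+h\phi/\sqrt n$ and adding $h\sigma^2f(Z)/\sqrt n$ to $Y(1)$. Since $E_0f=E_0(Taf)=E_0(T\ell^2)+\lambda\rho^2$,

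$$\sqrt n\{\tau_1(Q)-\tau_1(P_0)\}\to h(V_{OR}+\lambda\sigma^2\rho^2).$$

On the complete data, let $\mathcal L=dQ^n/dP_0^n$, $\xi_i^0=\{Y_i(1)-\alpha'Z_i\}/\sigma$ and

$$S=n^{-1/2}\sum_i\{\phi(Z_i)+\sigma f(Z_i)\xi_i^0\},\qquad \varsigma^2=E_0S^2 .$$

Direct calculation gives $E_0\mathcal L^2\to\exp(h^2\varsigma^2)$ and $E_0(\mathcal LS)\to h\varsigma^2$. Hence

$$E_0(\mathcal L-1-hS)^2\to\exp(h^2\varsigma^2)-1-h^2\varsigma^2. \tag{A.6}$$

The law $Q$ has a nonlinear outcome regression, but it has the form in Lemma 3 with $\theta=O(n^{-1/2})=o(\psi)$. The measure proportional to $\mathcal L^2\,dP_0^n$ is an i.i.d. law under which the variable $\xi$ of that lemma is conditionally $N\{h\sigma f(Z)/\sqrt n,1\}$. Lemma 3(b) therefore gives $E_0\{\mathcal L^2(\Lambda-1)^2\}\to0$.

Now $\mathcal L\Lambda$ is the density of a mixture of members of $\mathcal P_n$, all with parameter $\tau_1(Q)$. By the bias assumption and the Cauchy–Schwarz inequality,

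$$E_0(D_n\mathcal L)=E_0(D_n\mathcal L\Lambda)+o(1)\to h(V_{OR}+\lambda\sigma^2\rho^2).$$

The limit in (A.6) is $O(h^4)$, and $E_0(D_nS)$ does not depend on $h$. Dividing by $h$ and letting $h\downarrow0$ yields

$$E_0(D_nS)\to V_{OR}+\lambda\sigma^2\rho^2. \tag{A.7}$$

Let $\mathcal H$ be generated by $(\mathcal F,M,\tilde Y)$, with $\mathcal F$ as in A.3. Then $D_n$ and $\tilde\xi^0$ are $\mathcal H$-measurable. The $\xi_i^0$ of the controls have conditional mean zero, and $\tilde\xi^0$ is standard normal given $(\mathcal F,M,\tilde r)$. Consequently

$$E_0(S\mid\mathcal H)=S_1+\lambda\sigma n^{-1/2}E_0(\tilde r\mid\mathcal F,M)'\tilde\xi^0,$$

where $S_1=n^{-1/2}\{\sum_i\phi(Z_i)+\sigma(\tilde Z\gamma)'\tilde\xi^0\}$ has variance $V_{OR}$. The two terms are uncorrelated, because $S_1$ is $\mathcal H$-measurable and $E_0(T\ell r)=0$.

By Lemma 1, and Lemma 2(b) applied given $\mathcal F$,

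$$E_0\|E_0(\tilde r\mid\mathcal F,M)\|^2\le\frac{\rho^2}{\pi}\Big(\big[E_0\,N\{1-\exp(-2B/N)\}\big]^{1/2}+C\Big)^2=n\rho^2\{\kappa+o(1)\}.$$

Applying the Cauchy–Schwarz inequality to (A.7) gives

$$\mathsf v\ge\frac{(V_{OR}+\lambda\sigma^2\rho^2)^2}{V_{OR}+\lambda^2\kappa\sigma^2\rho^2}.$$

If $\kappa>0$, the choice $\lambda=1/\kappa$ gives $\mathsf v\ge V_b$. If $\kappa=0$, letting $\lambda\to\infty$ contradicts $\mathsf v<\infty$.

*Part (ii).* Use (A.3) with $J_0=n$; it is exactly unbiased. It suffices to consider an arbitrary sequence $P_n\in\mathcal P_n$ along which $\pi$, $\rho$ and $\sigma$ converge. We use the same symbols for the limits.

In probability, $\hat\gamma-\gamma\to0$, $R_j^2/n\to\rho^2/K$ and $(\log J)/m_j\to b/\pi$. By Lemma 5, $\bar\zeta_j^2$ is bounded away from zero and tends to $\kappa$ in probability.

Next, $A_j'H_j=\hat{\mathbf r}_j'U_jU_j'\boldsymbol\varepsilon_j-\hat{\mathbf r}_j'\mathbf X_ju_j$. Since $E\|\mathbf X_ju_j\|^2\le Cn\psi$, we have $E(A_j'H_j)^2\le C(n+n^2\psi)$. The first part of (A.5) thus has expectation $o(1/n)$.

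For the second part, $R_j$, $m_j$ and $\bar\zeta_j$ depend only on the covariates and treatments. Given these, the expectation of $\|H_j\|^2$ is at most $N_j\sigma^2$ plus that of $\|\mathbf X_ju_j\|^2$. Using $N_j\le m_j-1$ and bounded convergence,

$$\limsup_n\ nE\operatorname{Var}(\hat\tau\mid\text{data})\le\sigma^2\rho^2(1-\kappa)/\kappa .$$

Adding (A.4) proves the claim, because $V_{AIPW}+\sigma^2\rho^2(1-\kappa)/\kappa=V_b$. ∎
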